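\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{ASSUM}{Assumption}[section]
\newtheorem{Lma}{Lemma}[section]
\newtheorem{Thm}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal L}
\newcommand{\bS}{\mathbb S}
\newcommand{\bR}{\mathbb R}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[The Liouville property for the Hessian energy]
{Failure of the Liouville property for the Hessian energy under positive Ricci curvature in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hessian energy $\int|\nabla^2f|^2$ underlies Hessian eigenmaps. On an Einstein manifold its Euler--Lagrange operator $\cL$ is a polynomial in the Laplacian. We show that under a lower Ricci bound alone, $\cL$ can behave very differently from the Laplacian and its powers. In every sufficiently large dimension $d$ we construct a complete manifold with $\Ric>0$ carrying a nonzero solution of $\cL f=0$ that tends to zero at infinity. We also construct closed manifolds with $\Ric\ge d-1$ whose first nonconstant eigenfunctions have arbitrarily large ratio of $L^d$ norm to $L^2$ norm, for the normalized volume. Conversely, when $\Ric\ge0$, bounded solutions are constant if the volume growth is at most quartic or is maximal. Both growth exponents, $4$ and $d$, are sharp up to an absolute additive constant.
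\end{abstract}

\maketitle

\section{Introduction}

Spectral methods in manifold learning represent a data set by the low eigenfunctions of an operator on the underlying manifold. For the Laplacian, a lower bound on the Ricci curvature controls these functions pointwise. For example, on a closed $d$-dimensional manifold with $\Ric\ge0$, a first nonconstant eigenfunction satisfies
\begin{equation}\label{eq:sup}
\|\phi\|_{L^\infty}\le C(d)\|\phi\|_{L^2}
\end{equation}
for the normalized volume. This follows from Cheng's eigenvalue bound and the Li--Yau heat kernel bound; see \cite{Li12}. The noncompact counterpart is Yau's theorem that bounded harmonic functions are constant when $\Ric\ge0$ \cite{Y75}.

Hessian locally linear embedding (HLLE) \cite{DG03} is instead based on the energy $\mathscr H(f)=\int_M|\nabla^2f|^2$. Chen and Wu \cite{CW23} proved the convergence of the Hessian estimator behind this method. They also computed the Euler--Lagrange operator of $\mathscr H$,
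\[
\cL f=\Delta^2f+\dv\big(\Ric(\nabla f)\big),
\]
and conjectured that its eigenstructure governs HLLE. Their Theorem 4.1 treats closed manifolds with $\Ric=\Lambda g$, $\Lambda>0$, and uses the factorization $\cL=\Delta(\Delta+\Lambda)$ to show that solutions of $\cL f=0$ are constant. They point out that nonconstant solutions can exist on noncompact manifolds with $\Lambda<0$, and they leave open how the low eigenfunctions behave.

How much of the Einstein picture survives under a lower Ricci bound? On a closed connected manifold the kernel of $\cL$ always consists of the constants, so the issue is whether \eqref{eq:sup} and Yau's theorem hold for $\cL$. There are two reasons to expect that they do. First, when $\Ric\ge0$, Bochner's formula gives
\begin{equation}\label{eq:comp}
\frac1d\int_M(\Delta f)^2\le\mathscr H(f)\le\int_M(\Delta f)^2,\qquad f\in C_c^\infty(M),
\end{equation}
so the eigenvalues of $\cL$ and $\Delta^2$ agree up to a factor $d$. Second, Yau's theorem is known for $\Delta^2$ and for higher powers of $\Delta$, by work of Wang and Zhu \cite{WZ25} and of Bravo and Cortissoz \cite{BC25a,BC25b}. See also \cite{JLW26} for a Cheng--Yau type estimate.

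Our main contribution is to show that both statements fail for $\cL$ in all sufficiently large dimensions, even with positive Ricci curvature (Theorems \ref{thm:open} and \ref{thm:closed}). We also locate the failure of the Liouville property. If the volume of balls grows like $r^\nu$, the property holds for $\nu\le4$ and for $\nu=d$ (Theorem \ref{thm:pos}). It can fail for every $\nu\in[C_0,d-C_0]$, where $C_0$ is an absolute constant. To our knowledge, these questions have not been settled before for $\cL$.

The difficulty is that the coefficients of $\cL$ cannot be chosen freely. They are determined by a metric which must satisfy $\Ric>0$. We use a cone whose cross-section contains a four-sphere of periodically varying size. In high dimensions the equation $\cL f=0$ reduces to a periodic system of two first-order equations, and we make this system unstable within the curvature constraint.

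Section \ref{sec:model} describes this reduction. Section \ref{sec:res} states the results and outlines the proofs, and Section \ref{sec:disc} discusses their scope. Complete proofs are in the appendices.

Manifolds are smooth, connected and without boundary. We write $B_r$ for the ball of radius $r$ about a fixed point $o$. We write $F=\Theta(G)$ if $F/G$ stays between two positive constants. On closed manifolds, $L^q$ norms refer to the normalized volume.

\section{The Hessian energy on doubly warped products}\label{sec:model}

\subsection{Separation of variables}
Consider a metric
\begin{equation}\label{eq:g}
g=dt^2+a(t)^2g_{\bS^4}+b(t)^2g_{\bS^N}
\end{equation}
of dimension $N+5$. The eigenvalues of its Ricci tensor along the three factors are
\begin{equation}\label{eq:ric}
\begin{aligned}
R_0&=-4\frac{a_{tt}}a-N\frac{b_{tt}}b,\\
R_a&=3\frac{1-a_t^2}{a^2}-\frac{a_{tt}}a-N\frac{a_tb_t}{ab},\\
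R_b&=(N-1)\frac{1-b_t^2}{b^2}-\frac{b_{tt}}b-4\frac{a_tb_t}{ab}.
\end{aligned}
\end{equation}
Let $Y$ be a spherical harmonic of degree $l$ on $\bS^4$, and put
\[
\mu=\frac{l(l+3)}{a^2},\qquad D=\partial_t^2+\Big(4\frac{a_t}a+N\frac{b_t}b\Big)\partial_t-\mu .
\]
Then $\Delta(u(t)Y)=(Du)Y$, and $\cL(uY)=\lambda uY$ is equivalent to
\begin{equation}\label{eq:ode}
D^2u+R_0(Du+\mu u)+(R_0)_tu_t-R_a\mu u=\lambda u.
\end{equation}
This equation involves $b$ only through $b_t/b$.

\subsection{The model system}
The following formal computation is only a guide; Lemma \ref{lem:neck} is its rigorous form. Let $x=-\log t$, so that $x$ increases towards the tip. Throughout the paper a prime denotes $d/dx$. Take $l=1$, $b\approx t$ and $a^2\approx4t^2/(Nm(x))$ for a positive function $m$. For large $N$,
\[
t^2D\approx-N(\partial_x+m),\qquad t^2R_a\approx N\frac Vm,
\qquad\text{where } V=V[m]:=\tfrac34m^2-m-\tfrac12m'.
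\]
If $t^2R_0$ stays bounded and $\lambda=0$, then \eqref{eq:ode} becomes, with $w=-t^2Du/N$,
\begin{equation}\label{eq:model}
U'=A[m]U,\qquad U=\begin{pmatrix}u\\ w\end{pmatrix},\qquad
A[m]=\begin{pmatrix}-m&1\\ V&-m-2\end{pmatrix}.
\end{equation}
Positive Ricci curvature along $\bS^4$ corresponds to $V>0$.

For constant $m$, the exponents $-m-1\pm\sqrt{1+V}$ are negative, so all nonzero solutions grow as $t\to\infty$. For the bi-Laplacian the entry $V$ is absent, and the same holds for every periodic $m$. For $\cL$, however, a rapid decrease of $m$ makes $V$ large and feeds $u$ back into $w$. Lemma \ref{lem:profile} gives a periodic $m$ with $V>0$ for which this feedback produces a positive exponent.

\section{The Liouville property and the first eigenfunctions}\label{sec:res}

\begin{ASSUM}\label{ass}
$(M,g)$ is a complete noncompact $d$-dimensional Riemannian manifold with $\Ric\ge0$.
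\end{ASSUM}

\begin{Thm}[Failure of the Liouville property]\label{thm:open}
For every $\beta>0$ there is a constant $C_0=C_0(\beta)$ with the following property. Let $d$ be an integer and $\nu$ a real number with $C_0\le\nu\le d-C_0$. Then there are a manifold satisfying Assumption \ref{ass}, with $\Ric>0$ and $\Vol(B_r)=\Theta(r^\nu)$ as $r\to\infty$, and a smooth function $f\not\equiv0$ on it such that
\[
\cL f=0,\qquad {\rm dist}(o,y)^{\beta}f(y)\to0\quad\text{as }y\to\infty .
\]
\end{Thm}

Since $\mathscr H$ is a nonnegative quadratic form, this $f$ minimizes the Hessian energy under compactly supported perturbations. The same mechanism acts on closed manifolds.

\begin{Thm}[No uniform bound for first eigenfunctions]\label{thm:closed}
There is $d_0$ such that for every $d\ge d_0$ and every $\Gamma>0$ the manifold $\mathbb{RP}^{d-4}\times\bS^4$ has a smooth metric with $\Ric\ge(d-1)g$ and the following property. The first nonzero eigenvalue of $\cL$ has multiplicity five, and each of its eigenfunctions satisfies
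\[
\|\phi\|_{L^\infty}\ge\|\phi\|_{L^d}\ge\Gamma\|\phi\|_{L^2}.
\]
\end{Thm}

If instead $\Ric=(d-1)g$, then the factorization and Lichnerowicz's theorem show that $\cL$ and $\Delta$ have the same first eigenfunctions, and \eqref{eq:sup} holds. The next result shows that a restriction on $\nu$ is needed at both ends of the range in Theorem \ref{thm:open}.

\begin{Thm}[Liouville theorem]\label{thm:pos}
Suppose that Assumption \ref{ass} holds and that either
\begin{enumerate}
\item[\rm(i)] $\liminf_{r\to\infty}r^{-4}\Vol(B_r)<\infty$, which is automatic if $d\le4$; or
\item[\rm(ii)] $\lim_{r\to\infty}r^{-d}\Vol(B_r)>0$.
\end{enumerate}
Then every bounded solution of $\cL f=0$ is constant.
\end{Thm}

The three theorems are proved in Appendices \ref{app:open}, \ref{app:closed} and \ref{app:pos}, respectively.

Let us relate them to earlier work. Maz'ya \cite{M68} found unbounded solutions of higher-order elliptic equations with discontinuous leading coefficients, and De Giorgi \cite{DG68} did so for systems. Thus a comparison of forms such as \eqref{eq:comp} cannot by itself give pointwise bounds. In those examples the coefficients are chosen at will. Here the leading part is exactly $\Delta^2$, for which the Liouville theorem holds, and the failure is caused by the Ricci term. Uniform $L^q$ Calder\'on--Zygmund inequalities are also known to fail under lower curvature bounds for large $q$; see the survey \cite{Pi20}. That failure concerns second derivatives, whereas ours concerns the function itself.

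Several ingredients are borrowed. The warping functions near the core are of the type used by Nabonnand \cite{N80} and Wei \cite{W88}. Paying for a moving cross-section with radial Ricci curvature goes back to Perelman \cite{P97}; see also \cite{CN13}. The use of a large sphere factor to turn an elliptic problem into a parabolic one is from \cite[\S6]{P02}. In that picture, $V>0$ says that $\bS^4$ evolves by a super Ricci flow in the sense of \cite{MT10}. Indefinite Lyapunov forms are a standard tool for exponential dichotomies \cite{C78}.

We now outline the proofs. For large $N$, equation \eqref{eq:ode} is equivalent to \eqref{eq:model} coupled to two fast variables. We find a quadratic form in these four variables which, once positive, grows exponentially towards the tip. It is nonnegative wherever $u=0$. A limit of solutions vanishing on larger and larger hypersurfaces must then decay at infinity, which gives Theorem \ref{thm:open}. For Theorem \ref{thm:closed} we insert many periods of the same geometry at the tip of a spherical suspension. The first eigenfunction of the suspension is explicit and makes the form positive, so it is amplified on the way in. Theorem \ref{thm:pos}(i) follows from a Caccioppoli inequality. Part (ii) follows by duality from Bochner inequalities with weights comparable to $r^{d-3}$ and $r^{3-d}$ at infinity.

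\section{Discussion of relevant topics}\label{sec:disc}

By Nash's theorem, the manifolds of Theorem \ref{thm:closed} embed isometrically in Euclidean space. With uniform sampling they satisfy the assumptions of \cite{CW23}. The map given by the five first nonconstant eigenfunctions, which is the continuum HLLE map, has the form $(t,y,z)\mapsto u(t)y\in\bR^5$. Along our sequence of metrics it converges away from the tip, while a set of vanishing relative volume is sent arbitrarily far away. Hence, in high dimensions, no bound for this map can depend only on the dimension and a positive lower Ricci bound.

This is consistent with the convergence theorem of \cite{CW23}, whose constants depend on the curvature. Our closed examples collapse, and their sectional curvatures are not uniformly bounded. We make no claim about the discrete HLLE matrix. Adding $\int\Ric(\nabla f,\nabla f)$ to the energy, as is done for surfaces in \cite{SJWG20}, changes the operator to $\Delta^2$ and removes the phenomenon.

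We have not computed $C_0$ or $d_0$. The least dimension in which the Liouville property fails remains open, as do the ranges $4<\nu<C_0$ and $d-C_0<\nu<d$.

\section{Conclusion}

Nonnegative Ricci curvature ties the eigenvalues of the Hessian energy to those of the bi-Laplacian. In high dimensions it gives neither a uniform bound for the first eigenfunctions nor the Liouville property. The latter is restored by at most quartic or by maximal volume growth, and neither exponent can be moved by more than an absolute constant.

\appendix

\section{A summary of the geometric tools}\label{app:tools}

Let $\varphi$ be smooth, and write $X=\nabla\varphi$ and $H=\nabla^2\varphi$. Bochner's formula says that $\dv(\Delta\varphi\,X-HX)=(\Delta\varphi)^2-|H|^2-\Ric(X,X)$. If $W$ is locally Lipschitz and $W$ or $\varphi$ has compact support, it follows that
\begin{align}
\int W\big((\Delta\varphi)^2-\Ric(X,X)\big)
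&=\int W|H|^2+H(X,\nabla W)-\Delta\varphi\,\langle X,\nabla W\rangle\label{eq:B1}\\
&=\int W|H|^2+(\nabla^2W-\Delta W\,g)(X,X),\label{eq:B2}
\end{align}
where the second line requires $W$ to be smooth. We also use the following known facts.

\begin{enumerate}
\item[(F1)] On a closed manifold with $\Ric\ge g$ and $d\ge3$, one has
$\|v\|_{L^{2d/(d-2)}}\le C(d)(\|\nabla v\|_{L^2}+\|v\|_{L^2})$ \cite{I83}.
\item[(F2)] Under Assumption \ref{ass} there are smooth $\vartheta_r:M\to[0,1]$, equal to $1$ on $B_r$ and supported in $B_{2r}$, with $r|\nabla\vartheta_r|+r^2|\Delta\vartheta_r|\le C(d)$ \cite[Theorem 6.33]{CC96}.
\item[(F3)] Under Assumption \ref{ass}, if $v$ is harmonic, then $v(y)^2$ is at most $C(d)$ times the mean of $v^2$ over any ball centered at $y$ \cite{LS84}.
\item[(F4)] Suppose Assumption \ref{ass} holds, $d\ge3$ and $\lim r^{-d}\Vol(B_r)>0$. Then $\|v\|_{L^{2d/(d-2)}}\le C\|\nabla v\|_{L^2}$ for compactly supported $v$; see for instance \cite{B23}. Moreover, there is a smooth function $\sigma=\Theta(1+{\rm dist}(o,\cdot))$ with $|\nabla\sigma|+|\Delta\sigma^2|\le C$ such that
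\[
E:=\big|\nabla^2(\sigma^2/2)-g\big|+\big||\nabla\sigma|^2-1\big|
\quad\text{satisfies}\quad \int_{\{\sigma\le r\}}E^2=o(r^d)
\]
as $r\to\infty$. One takes a constant multiple of $G^{1/(2-d)}$, where $G$ is the minimal Green's function, and modifies it near the pole. See \cite{CC96,CM97,C12} and the summary in \cite[Theorem 2.7]{X16}.
\end{enumerate}

The metrics \eqref{eq:g} are invariant under $O(5)\times O(N+1)$. For spherical harmonics $Y$ on $\bS^4$ and $\widetilde Y$ on $\bS^N$, the orthogonal projection onto functions of the form $u(t)Y\widetilde Y$ is an average over this group against a matrix coefficient. It therefore preserves smoothness and commutes with $\cL$.

\section{Technical lemmas}

\subsection{An unstable periodic profile}

\begin{Lma}\label{lem:profile}
For every $\beta>0$ there are smooth functions $m>4/3$, $p>2$ and $h>0$ of $x\in\bR$, with a common period, such that $V=V[m]>0$ and every solution of \eqref{eq:model} satisfies
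\[
\ell'=2\beta\ell,\qquad\text{where }\ell:=h\,(w+pu).
\]
\end{Lma}

\begin{proof}
Let $\epsilon=1/(4\beta+4)$. Choose a smooth $1$-periodic function $\theta_0>1$ with mean $3/2$ and mean square $5-2\epsilon$. For example, take $\theta_0=\frac32+c(\psi-1)$, where $\psi\ge0$ has mean $1$ and variance greater than $11$, and $c\in(0,\frac12)$ is chosen to give the required mean square. Put $\theta(y)=\theta_0(y/T)$, with $T$ so large that
\begin{equation}\label{eq:slow}
(\theta-1)(\theta+2)>2\theta_y/\theta .
\end{equation}
The function $F=1+\theta-\theta^2/2$ has mean $\epsilon>0$. Hence
\[
z(y)=2\int_y^\infty\exp\Big(-\int_y^{y_1}F\Big)dy_1
\]
is positive and $T$-periodic, and it solves $z_y=Fz-2$. Dividing by $z$ and integrating gives $\int_0^Tdy/z=\epsilon T/2$.

Change variables by $dx=dy/z$, so that the period in $x$ is $\epsilon T/2$. Define
\[
m=\theta z,\qquad p=z+m/2 .
\]
Then $m'/m=z\theta_y/\theta+Fz-2$, and by \eqref{eq:slow},
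\[
V=\frac{mz}4\Big((\theta-1)(\theta+2)-2\frac{\theta_y}\theta\Big)>0 .
\]
Adding $z'=z^2+zm-\frac12m^2-2z$ and $\frac12m'=\frac34m^2-m-V$ gives
\[
p'=p^2-2p-V.
\]
Evaluating $V>0$ at a minimum of $m$ and at a minimum of $p$ shows that $m>4/3$ and $p>2$. The equation for $p$ and \eqref{eq:model} give
\[
(w+pu)'=(p-m-2)(w+pu).
\]
The integral of $p-m-2$ over one period in $x$ is
\[
\int_0^T\Big(1-\frac\theta2-\frac2z\Big)dy=T\Big(\frac14-\epsilon\Big).
\]
Its mean in $x$ is therefore $\frac1{2\epsilon}-2=2\beta$. So $h=\exp\int_0^x(2\beta-p+m+2)$ is periodic and has the required property.
\end{proof}

\subsection{The metrics}\label{sub:metrics}
Fix $\beta$ and the functions of Lemma \ref{lem:profile}. Let $K>0$, and let $N>K$ be a large integer. We use \eqref{eq:g} with
\[
\varrho=(\delta^2+s^2)^{1/2},\quad x=-\log\varrho,\quad
a=\frac{2\varrho}{\sqrt{(N+3)\,\hat m(x)}},\quad b=s\,\frac{\Psi(\varrho)}{\Psi(\delta)},
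\]
where $s,\delta,\hat m,\Psi$ are chosen in one of two ways.

\emph{Open case.} Here $s=t\in[0,\infty)$, $\delta=1$, $\hat m=m$ and $\Psi=\varrho^{-K/N}$.

\emph{Closed case.} Here $s=\sin t$ with $t\in[0,\pi]$. The parameters satisfy $0<\eta\le1/N$ and $0<\delta\le\eta e^{-N}/2$. Fix a smooth $\zeta_0:\bR\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and put
\[
\Psi=1+(\eta/\varrho)^{K/N},\qquad
\frac1{\hat m}=\frac34(1-\zeta)+\frac\zeta m,\qquad
\zeta=\zeta_0\Big(\frac{x+\log\eta}N\Big).
\]
Thus $\hat m=4/3$ for $\varrho\ge\eta$, and $\hat m=m$ for $\varrho\le\eta e^{-N}$.

At each zero of $s$, the function $a$ is positive and even, and $b$ is odd with $|b_t|=1$. So $g$ is a complete smooth metric on $\bR^{N+1}\times\bS^4$ or on $\bS^{N+1}\times\bS^4$, respectively.

In this appendix $C_\beta$ denotes constants depending only on $\beta$. Constants written $C$ or $O(\cdot)$ may also depend on an upper bound for $K$, but never on $N,\eta,\delta$.

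We have $\hat m\ge4/3$, and $\hat m$ and its first three derivatives are bounded by $C_\beta$. The function $\hat V:=V[\hat m]$ satisfies
\begin{equation}\label{eq:Vhat}
\hat V\ge-C_\beta/N,
\end{equation}
because $\hat V/\hat m^2=\zeta V/m^2-\frac12\zeta'(\frac34-\frac1m)$ in the closed case. Set
\[
\kappa=\frac{s^2}{\varrho^2},\qquad
\iota=1+\frac{\hat m'}{2\hat m}=\frac34\hat m-\frac{\hat V}{\hat m},\qquad
\chi=N(\log\Psi)' .
\]
Then $0\le\kappa<1$, $0<\chi\le K$ and $\chi'=\chi(K-\chi)/N$. Also $\chi\ge K/2$ in the open case, and in the closed case where $\varrho\le\eta$. Direct differentiation gives
\begin{gather*}
x_t=-\frac{ss_t}{\varrho^2},\qquad \varrho^2x_t^2=\kappa s_t^2,\qquad
\varrho^2x_{tt}=(2\kappa-1)s_t^2-ss_{tt},\\
\frac{a_t}a=-\iota x_t,\qquad \frac{b_t}b=\frac{s_t}s+\frac\chi Nx_t,\qquad
\frac{b_{tt}}b=\frac{s_{tt}}s+\frac\chi N\Big(2\frac{s_t}sx_t+x_{tt}+\frac KNx_t^2\Big).
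\end{gather*}
In the open case, and in the closed case where $\varrho\le1/N$, we have $s_t^2=1+O(N^{-2})$ and $\varrho^2s_{tt}/s=O(N^{-2})$. In these regions we obtain
\begin{equation}\label{eq:terms}
\begin{gathered}
\varrho^2\Big(\frac{a_t^2}{a^2}+\frac{|a_{tt}|}a\Big)\le C_\beta,\qquad
-N\varrho^2\frac{b_{tt}}b=\chi(3-2\kappa)+O(N^{-1}),\\
N\varrho^2\frac{a_tb_t}{ab}=\iota(N-\chi\kappa)+O(N^{-1}).
\end{gathered}
\end{equation}
Since $3\varrho^2/a^2=\frac34(N+3)\hat m$, it follows that
\begin{equation}\label{eq:Ra}
\Big|\varrho^2R_a-N\frac{\hat V}{\hat m}-\iota\chi\kappa\Big|\le C_\beta+O(N^{-1}).
\end{equation}

\begin{Lma}\label{lem:ric}
There are $K_0$ and $N_0$, depending only on $\beta$, such that the following holds for $K\in[K_0,K_0+1]$ and $N\ge N_0$. In the open case $\Ric>0$. In the closed case $\Ric\ge g$, provided $\delta$ is small enough in terms of $N$, $K$ and $\eta$.
\end{Lma}

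\begin{proof}
First consider the open case and the region $\varrho\le\eta$ of the closed case. By \eqref{eq:ric} and \eqref{eq:terms},
\[
\varrho^2R_0\ge K/2-C_\beta-O(N^{-1}).
\]
Since $\iota\ge1-\hat V/\hat m$, estimate \eqref{eq:Ra} gives
\[
\varrho^2R_a\ge(N-\chi\kappa)\frac{\hat V}{\hat m}+\chi\kappa-C_\beta-O(N^{-1}).
\]
If $\kappa\ge1/2$, the right side is at least $K/4-C_\beta-O(N^{-1})$ by \eqref{eq:Vhat}. If $\kappa<1/2$, then $\varrho<2\delta$ and $\hat m=m$. The right side is then at least $(N-K)\min(V/m)-C_\beta-O(N^{-1})$.

For $R_b$, let $\psi=\Psi(\varrho)/\Psi(\delta)$. Then $\psi\le(\delta/\varrho)^{K/(2N)}$ and $|b_t|=\psi|s_t|(1-\chi\kappa/N)\le\psi$. Hence
\[
\frac{1-b_t^2}{b^2}\ge\frac{\psi^{-2}-1}{s^2}
\ge\frac K{2Ns^2}\log\frac{\varrho^2}{\delta^2}\ge\frac K{2N\varrho^2},
\]
and so $\varrho^2R_b\ge K/2-C_\beta-O(N^{-1})$. Choosing first $K_0$ and then $N_0$ large gives $\Ric\ge\varrho^{-2}g$ in the regions considered.

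It remains to treat $\varrho\ge\eta$ in the closed case. Fix $\eta$ and let $\delta\to0$. Then $\Psi(\delta)\to\infty$. Uniformly on this region, and with two derivatives, $a$ approaches $a_0s$ and $\Psi(\delta)b$ approaches $\bar b$, where
\[
a_0^2=\frac3{N+3},\qquad \bar b=s+\eta^{K/N}s^{1-K/N}.
\]
Therefore $R_b\to\infty$ uniformly. We have $-\bar b_{tt}/\bar b\ge1-K/N$ and $\cot t\cdot\bar b_t/\bar b\le\cot^2t$. By \eqref{eq:ric}, the limits of $R_0$ and $R_a$ are at least $N+4-K$ and $N+4$, respectively.
\end{proof}

From now on $K\in[K_0,K_0+1]$ and $N\ge N_0$. We enlarge $N_0=N_0(\beta)$ when needed.

\subsection{The equation on the neck}
The \emph{neck} is the set $\{\varrho\ge N\}$ in the open case, and the set $\{N\delta\le\varrho\le1/N,\ t<\pi/2\}$ in the closed case. On it $x$ is a coordinate and $\kappa=1+O(N^{-2})$.

Let $u$ solve \eqref{eq:ode} with $l=1$. Assume $\lambda=0$ in the open case and $0\le\lambda\le N^4$ in the closed case. Define
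\[
w=-\frac{\varrho^2}NDu,\qquad U=\begin{pmatrix}u\\ w\end{pmatrix},\qquad Z=U'-A[\hat m]U .
\]

\begin{Lma}\label{lem:neck}
On the neck, $U'=A[\hat m]U+Z$ and $Z'=NZ+O(|U|+|Z|)$.
\end{Lma}

\begin{proof}
The formulas of Section \ref{sub:metrics} give $\varrho^2\mu=(N+3)\hat m$ and
\begin{equation}\label{eq:D}
\varrho^2D=(1+O(N^{-2}))\,\partial_x^2-(N+O(1))\,\partial_x-(N+3)\hat m .
\end{equation}
So the definition of $w$ reads
\[
(1+O(N^{-2}))\,u''=N(u'+\hat mu-w)+O(|U|+|U'|).
\]
Now multiply \eqref{eq:ode} by $\varrho^4/N$. Since $Du=-Ne^{2x}w$, formula \eqref{eq:D} gives
\[
\frac{\varrho^4}ND^2u=-(1+O(N^{-2}))\,w''+N\big(w'+(\hat m+2)w\big)+O(|w|+|w'|).
\]
The exact formulas of Section \ref{sub:metrics} express $\varrho^2R_0$ as a polynomial with bounded coefficients in $\iota$, $\iota'$, $\chi$, $\kappa$, $s_t^2$ and $N\varrho^2s_{tt}/s$. On the neck, these quantities and their $x$-derivatives are $O(1)$. Thus the two terms of \eqref{eq:ode} containing $R_0$ contribute $O(|U|+|U'|)$. The same is true of $\lambda\varrho^4u/N$. Finally $\varrho^4R_a\mu/N=N\hat V+O(1)$ by \eqref{eq:Ra}. Hence
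\[
(1+O(N^{-2}))\,w''=N\big(w'+(\hat m+2)w-\hat Vu\big)+O(|U|+|U'|).
\]
Together these say that $U''=NZ+O(|U|+|Z|)$. The claim follows because $A[\hat m]$ and its derivative are bounded.
\end{proof}

\begin{Lma}\label{lem:Q}
There is $B=B(\beta)>0$ such that the quadratic forms
\[
Q_1=u(u+w)+|Z|^2,\qquad Q_2=Q_1+B\ell^2
\]
have the following properties. On the whole neck,
\begin{equation}\label{eq:Q1}
Q_1'+(2\hat m+2)Q_1\ge0 .
\end{equation}
On any interval of the neck on which $\hat m=m$,
\begin{equation}\label{eq:Q2}
Q_2'-2\beta Q_2\ge\tfrac1{10}\big(|U|^2+|Z|^2\big).
\end{equation}
\end{Lma}

\begin{proof}
Put $q=u(u+w)$. By Lemma \ref{lem:neck},
\begin{align*}
q'+(2\hat m+2)q&=(u+w)^2+(1+\hat V)u^2+O(|U||Z|),\\
(|Z|^2)'&\ge(2N-C)|Z|^2-C|U||Z| .
\end{align*}
For large $N$ we have $\hat V\ge-1/2$, so $(u+w)^2+(1+\hat V)u^2\ge|U|^2/5$. The term $2N|Z|^2$ absorbs the cross terms, and \eqref{eq:Q1} follows.

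Since $\ell/h=(u+w)+(p-1)u$ and $p>2$, we have $\ell^2\ge4h^2\max(q,0)$. Choose $B$ so that $2\beta B\ell^2\ge(2m+2+2\beta)q$ for all $x$ and $U$. Where $\hat m=m$, Lemma \ref{lem:profile} gives $\ell'=2\beta\ell+O(|Z|)$. Therefore
\[
Q_2'-2\beta Q_2\ge\tfrac15|U|^2-(2m+2+2\beta)q+2\beta B\ell^2-C|U||Z|+(2N-C)|Z|^2 .
\]
For large $N$ this implies \eqref{eq:Q2}.
\end{proof}

\section{Proof of Theorem \ref{thm:open}}\label{app:open}

We use the open metric and a nonzero spherical harmonic $Y$ of degree one. The neck is $x\le x_0:=-\log N$.

\subsection{Step 1: A global solution with $Q_2\ge0$}
Let $\Omega_T=\{t\le T\}$ with $T>N$. By two applications of Poincar\'e's inequality, $\mathscr H$ is coercive on $H^2_0(\Omega_T)$. So the problem
\[
\cL f=0\ \text{ in }\Omega_T,\qquad f=0,\quad\partial_tf=Y\ \text{ on }\partial\Omega_T
\]
has a unique solution, and it is smooth. By uniqueness and the projection of Appendix \ref{app:tools}, it has the form $u_T(t)Y$ with $u_T\not\equiv0$. At $t=T$ we have $u_T=0$, and hence $Q_2\ge0$. By \eqref{eq:Q2}, $Q_2\ge0$ on $[x(T),x_0]$.

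Each $u_T$ extends to a solution of \eqref{eq:ode} on $(0,\infty)$. The solutions $u$ for which $uY$ is smooth on the whole manifold form a vector space of dimension at most four. Normalize $u_T$ in this space and let $T\to\infty$ along a convergent subsequence. We obtain a smooth $f=uY\not\equiv0$ with $\cL f=0$ and $Q_2\ge0$ on $(-\infty,x_0]$.

\subsection{Step 2: Decay}
Multiply \eqref{eq:Q2} by $e^{-2\beta x}$ and integrate. Since $Q_2\ge0$,
\[
\int_{-\infty}^{x_0}e^{-2\beta x}\big(|U|^2+|Z|^2\big)\,dx\le10\,e^{-2\beta x_0}Q_2(x_0)<\infty .
\]
As $|u'|\le C(|U|+|Z|)$, the function $e^{-\beta x}u=\varrho^\beta u$ lies in $H^1(-\infty,x_0)$. It therefore tends to zero as $x\to-\infty$. The distance from $o$ differs from $\varrho$ by a bounded amount, so $f$ has the stated decay.

\subsection{Step 3: Dimension and volume growth}
Since $a^4b^N=\Theta(t^{N+4-K})$ as $t\to\infty$, we have $\Vol(B_r)=\Theta(r^{N+5-K})$. Let $C_0=\max(N_0+5,K_0+3)$ and $C_0\le\nu\le d-C_0$. Choose $K\in[K_0,K_0+1)$ so that $N=\nu+K-5$ is an integer. Then $N\ge N_0$ and $d-N-5\ge2$. The product with the round $\bS^{d-N-5}$ has dimension $d$, positive Ricci curvature and volume growth $\Theta(r^\nu)$. The pullback of $f$ still solves $\cL f=0$ and has the same decay. \qed

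\section{Proof of Theorem \ref{thm:closed}}\label{app:closed}

Take $\beta=2$, $K=K_0$ and $d=N+5$ with $N\ge N_0$. Let $\eta_j\to0$, and choose $\delta_j\le\exp(-1/\eta_j)$ small enough for Lemma \ref{lem:ric}. The closed metrics are invariant under the antipodal map of $\bS^{N+1}$. They descend to metrics $g_j$ on $\mathbb{RP}^{N+1}\times\bS^4$ with $\Ric\ge g_j$. A function $u(t)Y$ descends exactly when $u(\pi-t)=u(t)$; we call such $u$ \emph{even}. Let $\lambda_j$ be the first nonzero eigenvalue of $\cL$ for $g_j$. In this appendix, constants may depend on $N$ but not on $j$.

\subsection{Step 1: The limiting problem}
On compact subsets of $(0,\pi)$ we have $a\to a_0s$ and $\Psi(\delta_j)b\to s$ smoothly. Both sequences are uniformly bounded, and $\Psi(\delta_j)\to\infty$. In particular $\max b\to0$.

For functions $u(t)Y$, the normalized measure, the energy density and equation \eqref{eq:ode} thus converge, away from the tips, to those of
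\[
\Sigma=(0,\pi)\times\bS^4\times\bS^N,\qquad
g_\infty=dt^2+\sin^2t\,\Big(\frac3{N+3}g_{\bS^4}+\frac{N-1}{N+3}g_{\bS^N}\Big).
\]
This incomplete metric satisfies $\Ric=(d-1)g_\infty$. Define $\alpha_l\ge0$ by
\[
\alpha_l(\alpha_l+d-2)=\tfrac13l(l+3)(d-2).
\]
Then $\alpha:=\alpha_1\in(1,4/3)$. Put $\mu_*=\alpha(\alpha+d-1)$ and $\lambda_*=\mu_*(\mu_*-d+1)$. Note that $\lambda_*\le4d^2<N^4$.

\begin{Lma}\label{lem:susp}
Let $f=u(t)Y\not\equiv0$ be smooth on $\Sigma$, with $u$ even and $Y$ of degree $l$. Suppose that $f,\nabla f,\nabla^2f\in L^2$ and $\int f=0$. Then $f$ is an $H^2$ limit of functions $\tilde uY$ with $\tilde u$ even and compactly supported in $(0,\pi)$. Moreover $\int|\nabla^2f|^2\ge\lambda_*\int f^2$, with equality exactly when $l=1$ and $u$ is a multiple of $s^\alpha$.
\end{Lma}

\begin{proof}
For $k>-1$ and $v$ locally Lipschitz on $(0,1]$, Hardy's inequality gives
\[
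\int_0^1v^2t^k\,dt\le C\int_0^1v_t^2t^{k+2}\,dt+Cv(1)^2 .
\]
Apply it along rays, first to $|\nabla f|$ with $k=d-3$ and then to $f$ with $k=d-5$. We get $|\nabla f|/s\in L^2$ and $f/s^2\in L^2$. So cutting $f$ off at $s\sim\epsilon$ gives approximations that converge in $H^2$. In particular, the identity
\[
\int|\nabla^2f|^2=\int(\Delta f)^2-(d-1)\int|\nabla f|^2
\]
passes to the limit.

Let $P_i$ be the Gegenbauer polynomials of index $\alpha_l+(d-1)/2$. The functions $s^{\alpha_l}P_i(\cos t)$, $i\ge0$, form an orthogonal basis of $L^2(s^{d-1}dt)$. They are eigenfunctions of $-D$ with eigenvalues $\mu_{l,i}=(\alpha_l+i)(\alpha_l+i+d-1)$. Let $c_i$ be the coefficients of $f$ in the corresponding orthonormal system. Expanding the approximations and using Fatou's lemma gives
\[
\int|\nabla^2f|^2\ge\sum_i\mu_{l,i}(\mu_{l,i}-d+1)\,c_i^2 .
\]
Only even $i$ occur, and $(l,i)=(0,0)$ is excluded because $\int f=0$. Among the remaining pairs, $\alpha_l+i$ is smallest only at $(1,0)$. For $f=s^\alpha Y$ with $l=1$ we have $\Delta f=-\mu_*f$, and the identity above gives equality.
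\end{proof}

\subsection{Step 2: The first eigenfunctions}
Compactly supported approximations of $s^\alpha Y$, with $Y$ of degree one, have mean zero for every $g_j$. Using them as test functions gives $\limsup\lambda_j\le\lambda_*$.

The first eigenspace is spanned by separated functions. Let $f_j=u_j(t)Y_j\widetilde Y_j$ be any such eigenfunction, with $f_j$, $Y_j$ and $\widetilde Y_j$ of unit norm. By \eqref{eq:comp},
\[
\|\nabla f_j\|_{L^2}^2\le\|\Delta f_j\|_{L^2}\le(d\lambda_j)^{1/2}\le C .
\]
Since $\max b\to0$, the harmonic $\widetilde Y_j$ is constant for large $j$. Since $a$ is bounded, the degree of $Y_j$ is bounded.

Pass to a subsequence along which this degree is fixed and $\lambda_j$ and $Y_j$ converge. The $u_j$ are locally bounded in $L^2(0,\pi)$ and solve linear equations whose coefficients converge. A further subsequence therefore converges smoothly on compact subsets of $(0,\pi)$. By (F1), no $L^2$ mass is lost at the tips. So the limit $f$ has norm one and mean zero on $\Sigma$. By Fatou's lemma, $\nabla f\in L^2$ and $\|\nabla^2f\|_{L^2}^2\le\lambda_*$.

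Lemma \ref{lem:susp} now shows that the degree is one and that $u_j\to\pm c\,s^\alpha$, where $c>0$ is the normalizing constant. This applies to every choice of the $f_j$. Two orthogonal radial factors cannot both have such a limit. Hence, for large $j$, the first eigenspace is
\[
\{u_j(t)Y:\ \deg Y=1\}
\]
for a single function $u_j$, and it has dimension five. We choose signs so that $u_j\to c\,s^\alpha$.

\subsection{Step 3: Amplification along the neck}
Put
\[
x_0=\log N,\qquad x_1=N-\log\eta_j,\qquad x_2=-\log(N\delta_j).
\]
For large $j$ we have $x_0<x_1<x_2-1$. The neck is $[x_0,x_2]$, and $\hat m=m$ on $[x_1,x_2]$.

The point $x_0$ corresponds to values of $t$ tending to $\arcsin(1/N)$. By Step 2, $u_j$ has a positive limit there. So does $w_j$, because $-Ds^\alpha=\mu_*s^\alpha$ on $\Sigma$. Thus $Q_1(x_0)\ge c>0$. By \eqref{eq:Q1},
\[
Q_2(x_1)\ge Q_1(x_1)\ge c\,\eta_j^{C}.
\]
By \eqref{eq:Q2} with $\beta=2$, after enlarging $C$,
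\[
Q_2(x_2)\ge e^{4(x_2-x_1)}Q_2(x_1)\ge c\,\eta_j^{C}\delta_j^{-4}.
\]

On $I=[x_2-1,x_2]$, the function $u_j$ solves a linear equation $u^{(4)}=\sum_{i\le3}k_i(x)u^{(i)}$ whose coefficients are bounded independently of $j$. Interpolation gives $\|u_j\|_{C^3(I)}\le C\|u_j\|_{L^d(I,dx)}$. Hence $Q_2(x_2)\le C\|u_j\|^2_{L^d(I,dx)}$.

The normalized volume has density $\Theta(a^4(s\Psi)^N)$ in $t$. On $I$, its density in $x$ is therefore at least $c\,\delta_j^d$. For every $Y$ of degree one and unit norm, we conclude that
\[
\|u_jY\|_{L^d}\ge c\,\delta_j\|u_j\|_{L^d(I,dx)}\ge c\,\eta_j^{C}\delta_j^{-1}\longrightarrow\infty ,
\]
while $\|u_jY\|_{L^2}=1$. For large $j$, the metric $g_j/(d-1)$ has the required properties. \qed

\section{Proof of Theorem \ref{thm:pos}}\label{app:pos}

Let $\cL f=0$ and $|f|\le1$.

\subsection{Step 1: A Caccioppoli inequality and part (i)}
With $\vartheta=\vartheta_r$ from (F2), put
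\begin{gather*}
v_r=r^{-4}\Vol(B_{2r}),\qquad J=r^{-2}\int\vartheta^2|\nabla f|^2,\\
I=\int\vartheta^4|\nabla^2f|^2,\qquad \tilde I=\int_{M\setminus B_r}\vartheta^4|\nabla^2f|^2 .
\end{gather*}
By \eqref{eq:comp}, $\int|\nabla^2\vartheta|^2\le Cv_r$. Expanding $\int\langle\nabla^2f,\nabla^2(\vartheta^4f)\rangle=0$, and integrating by parts in $J$, we find
\[
I\le C\tilde I^{1/2}(J+v_r)^{1/2},\qquad J\le Cv_r^{1/2}\big(I^{1/2}+J^{1/2}\big).
\]
Since $\tilde I\le I$, these imply
\begin{equation}\label{eq:cac}
I+J\le Cv_r,\qquad I\le C(\tilde Iv_r)^{1/2}.
\end{equation}
In case (i), $v_r$ is bounded along a sequence $r\to\infty$. The first estimate gives $\nabla^2f\in L^2$, so $\tilde I\to0$. The second then gives $\nabla^2f=0$. Thus $f$ is affine and bounded along every geodesic, and so it is constant.

From now on we assume (ii) and $d\ge5$. Let $\sigma$ and $E$ be as in (F4), and put $\omega=R+\sigma$ for a large parameter $R$. Constants may depend on $M$ but not on $R$. The symbol $o(1)$ refers to $R\to\infty$ and is uniform in the test functions.

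\subsection{Step 2: The deviation from a cone is negligible}

\begin{Lma}\label{lem:E}
Let $\gamma=\pm(d-3)$. For compactly supported Lipschitz functions $v$,
\[
\int\omega^{\gamma-2}Ev^2\le o(1)\int\omega^\gamma|\nabla v|^2 .
\]
\end{Lma}

\begin{proof}
First let $v$ be supported in $\{\sigma\le r\}$. For a measurable set $G\subset\{\sigma\le r\}$, the Sobolev inequality gives $\int_Gv^2\le C\Vol(G)^{2/d}\int|\nabla v|^2$. In particular $\int v^2\le Cr^2\int|\nabla v|^2$. Apply \eqref{eq:B1} with $W=v^2$ and $\varphi=\sigma^2/2$. Since $\Ric\ge0$,
\[
\int E^2v^2\le C\int\big(v^2+r^2|\nabla v|^2\big)\le Cr^2\int|\nabla v|^2 .
\]
For fixed $\epsilon>0$, the set $G=\{E>\epsilon,\ \sigma\le r\}$ has volume $o(r^d)$, and
\[
\int Ev^2\le\epsilon\int v^2+\Big(\int E^2v^2\Big)^{1/2}\Big(\int_Gv^2\Big)^{1/2}.
\]
It follows that $\int Ev^2\le o(r^2)\int|\nabla v|^2$ as $r\to\infty$.

For general $v$, take functions $\psi_k$, $k\ge0$, with $\sum\psi_k^2=1$, supported in $\{2^{k-1}R\le\omega\le2^{k+1}R\}$ and satisfying $|\nabla\psi_k|\le C/\omega$. Apply the last estimate to each $\psi_kv$ and sum. This gives
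\begin{equation}\label{eq:E1}
\int\omega^{\gamma-2}Ev^2\le o(1)\int\big(\omega^\gamma|\nabla v|^2+\omega^{\gamma-2}v^2\big).
\end{equation}
Next,
\[
\dv(\omega^{\gamma-2}\sigma\nabla\sigma)=\omega^{\gamma-2}\Big(d+(\gamma-2)\frac\sigma\omega+O(E)\Big)\ge\omega^{\gamma-2}(1-CE).
\]
Multiply by $v^2$, integrate by parts and use \eqref{eq:E1}. For large $R$ this yields $\int\omega^{\gamma-2}v^2\le C\int\omega^\gamma|\nabla v|^2$. Substituting into \eqref{eq:E1} proves the lemma.
\end{proof}

\subsection{Step 3: Two weighted Bochner inequalities}
Let $W_+=R^{d-3}+\sigma^{d-3}$ and $W_-=1/W_+$. Then $W_\pm=\Theta(\omega^{\pm(d-3)})$.

\begin{Lma}\label{lem:W}
There are $R$ and $c>0$ such that, for all $\varphi\in C_c^\infty(M)$,
\begin{align*}
\int W_-\Ric(\nabla\varphi,\nabla\varphi)&\le\int W_-(\Delta\varphi)^2,\\
\int W_+\Ric(\nabla\varphi,\nabla\varphi)&\le(1-c)\int W_+(\Delta\varphi)^2 .
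\end{align*}
\end{Lma}

\begin{proof}
Let $n$ be a measurable unit vector field with $\nabla\sigma=|\nabla\sigma|n$. Write $X=\nabla\varphi=X_nn+X_\perp$ with $X_\perp\perp n$, and $H=\nabla^2\varphi$. Lemma \ref{lem:E} with $v=|X|$, and the Cauchy--Schwarz inequality, give
\begin{equation}\label{eq:err}
\int W_\pm\big(\omega^{-2}E|X|^2+\omega^{-1}\min(E,1)|X||H|\big)\le o(1)\int W_\pm|H|^2 .
\end{equation}
Regard $W=W_\pm$ as a function of $\sigma$. Since $d\ge5$, we have $|W_\sigma|/\sigma+|W_{\sigma\sigma}|\le CW\omega^{-2}$. Hence
\begin{multline}\label{eq:hessW}
(\nabla^2W-\Delta W\,g)(X,X)=-(d-1)\frac{W_\sigma}\sigma X_n^2\\
-\Big(W_{\sigma\sigma}+(d-2)\frac{W_\sigma}\sigma\Big)|X_\perp|^2+O(W\omega^{-2}E|X|^2).
\end{multline}

For $W=W_-$ we have $W_\sigma\le0$ and
\[
W_{\sigma\sigma}+(d-2)W_\sigma/\sigma=-2(d-3)^2\sigma^{d-5}R^{d-3}W_+^{-3}\le0 .
\]
So the right side of \eqref{eq:B2} is at least $(1-o(1))\int W_-|H|^2$. This proves the first inequality.

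Now let $W=W_+$, and write $\simeq$ for equality up to $o(1)\int W_+|H|^2$. Put
\[
P=\int\sigma^{d-5}X_n^2,\qquad T=\int\sigma^{d-5}|X_\perp|^2 .
\]
By \eqref{eq:B2} and \eqref{eq:hessW},
\begin{equation}\label{eq:plus}
\int W_+\big((\Delta\varphi)^2-\Ric(X,X)\big)\simeq\int W_+|H|^2-(d-1)(d-3)P-2(d-3)^2T .
\end{equation}
Let $\xi=\sigma\nabla\sigma$, so that $\nabla\xi=g+O(E)$. Let $k=d-\frac52$, $H_{nn}=H(n,n)$ and $\tau=\Delta\varphi-H_{nn}$. Integrate the divergences of the three vector fields
\[
\sigma^{d-7}\langle X,\xi\rangle^2\xi,\qquad\sigma^{d-5}|X|^2\xi,\qquad\sigma^{d-5}\langle X,\xi\rangle X .
\]
The errors from replacing $\nabla\xi$ by $g$ and $|\nabla\sigma|$ by $1$ are controlled by \eqref{eq:err}. We obtain, in turn,
\begin{gather*}
\int\sigma^{d-4}X_nH_{nn}\simeq-kP,\qquad
\int\sigma^{d-4}H(X_\perp,n)\simeq-kT,\\
\int\sigma^{d-4}X_n\tau\simeq(d-1)P+(k-1)T .
\end{gather*}
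We have $|H|^2\ge H_{nn}^2+2|(Hn)_\perp|^2+\tau^2/(d-1)$. Completing three squares gives
\begin{align*}
\sigma^2|H|^2\ge{}&-2k\sigma X_nH_{nn}-k^2X_n^2-4k\sigma H(X_\perp,n)-2k^2|X_\perp|^2\\
&+2\sigma X_n\tau-(d-1)X_n^2 .
\end{align*}
Multiply by $\sigma^{d-5}$ and integrate. Since $\sigma^{d-3}\le W_+$,
\[
(k^2+d-1)P+2k^2T\le(1+o(1))\int W_+|H|^2 .
\]
Now $k^2+d-1=(d-1)(d-3)+\frac94$ and $k>d-3$. So for large $R$ the left side of \eqref{eq:plus} is at least $c_1\int W_+|H|^2$, with $c_1=c_1(d)>0$. As $|H|^2\ge(\Delta\varphi)^2/d$, the second inequality follows.
\end{proof}

\subsection{Step 4: Duality and part (ii)}
Fix $R$ as in Lemma \ref{lem:W}, and write $\|\cdot\|_\pm$ for the norm of $L^2(W_\pm)$. By \eqref{eq:cac},
\[
\int_{B_r}\big(|\nabla^2f|^2+r^{-2}|\nabla f|^2\big)\le Cr^{d-4}.
\]
Summing over dyadic annuli gives $\|\Delta f\|_-<\infty$. The same bound gives $\|\Delta(\vartheta_rf)-\vartheta_r\Delta f\|_-^2\le C/r$. Apply the first inequality of Lemma \ref{lem:W} to $\vartheta_rf$ and let $r\to\infty$. We obtain
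\[
\int W_-\Ric(\nabla f,\nabla f)\le\|\Delta f\|_-^2 .
\]
Since $\cL f=0$ and $\Ric\ge0$, every $\varphi\in C_c^\infty(M)$ then satisfies
\[
\Big|\int\Delta f\,\Delta\varphi\Big|=\Big|\int\Ric(\nabla f,\nabla\varphi)\Big|
\le\sqrt{1-c}\;\|\Delta f\|_-\|\Delta\varphi\|_+ .
\]

The functions $\Delta\varphi$ are dense in $L^2(W_+)$. Indeed, an element $v$ of the dual space $L^2(W_-)$ that annihilates them is harmonic. By (F3), $v(y)^2\le Cr^{-d}r^{d-3}\|v\|_-^2$ for all large $r$, so $v=0$.

It follows that $\|\Delta f\|_-\le\sqrt{1-c}\,\|\Delta f\|_-$, and hence $\Delta f=0$. By Yau's theorem \cite{Y75}, $f$ is constant. \qed

\end{document}
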